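# A Cube-Root Bound for Transductive Self-Learning with an Application to Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much unlabeled data a self-learning algorithm needs in order to stay accurate for $T$ rounds. Each round sees the pseudo-labeled batch of the previous round and must label a new batch. Only the first batch carries true labels, and the input distribution may drift very slowly. For every class of finite VC dimension and every fixed accuracy, batches of size $T^{1/3+o(1)}$ suffice. The exponent is optimal among all algorithms for every class of infinite Littlestone dimension, and for the remaining classes batches of size $O(\log T)$ are enough. In the first case, the usual practice of fitting a classifier of bounded capacity and applying it to the next batch requires size $\Omega(\sqrt T)$. Our algorithm transmits an estimate of the risks of all voters, and uses weighted votes to cancel the bias of each transmission.

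## 1 Introduction

A self-learning algorithm labels unlabeled examples with its current classifier and then trains on these pseudo-labels. Amini, Laviolette and Usunier [3] bounded the error of one such step in terms of the unlabeled margins and the risk of a Gibbs classifier. Their algorithm repeats the step, but their bound does not say how errors build up across rounds, and they replace the Gibbs risk by its worst value $1/2$. This suggests two questions. Can estimates of Gibbs risks be maintained once the true labels are gone? How many rounds can self-learning survive?

We answer both in the transductive setting, for algorithms that discard old batches. With batches of size $n$, adding the errors of successive rounds guarantees about $n$ rounds. If these errors behaved like an unbiased random walk, one would expect $n^2$. We show that $n^{3-o(1)}$ rounds are possible for every VC class, and that no algorithm survives more than $O(n^3)$ rounds unless the class is online learnable.

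The degradation of models trained on their predecessors' output is known as model collapse [15]. Griffiths and Kalish [8] showed that a chain of Bayesian learners returns to its prior. Chazelle and Wang [7] prevent this with samples that grow logarithmically for finite classes and superlinearly for Gaussian models. Xu, He and Cheng [18] obtain superlinear schedules for parametric models. Amin *et al.* [2] treat general VC classes, but true labels keep arriving in their model. In gradual domain adaptation, which allows larger shifts than we do, error bounds that are exponential [11] and linear [17] in $T$ have been obtained. For a general VC class without new labels, we know of no published guarantee better than the linear one.

Our algorithm keeps a function on the voters that estimates their risks. We show that this function can be handed from batch to batch in $o(n)$ bits, with a uniform error near $1/n$. The round that commits this error knows it exactly, so it can measure it on nearly $n$ independent random voters and cancel its low frequencies. On those frequencies, what remains is a centered noise of size about $n^{-3/2}$. The cancellation combines ideas from $L_2$-boosting [6], higher-order debiasing [14] and error feedback [16]. The lower bound combines a Ramsey reduction in the style of Alon *et al.* [1] with a local deformation of the kind used by Richthammer [13] for particle systems.

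Section 2 states and proves the bounds. Section 3 compares them with what ordinary self-learning can achieve, and section 4 lists the remaining questions.

## 2 Transductive Bounds for Repeated Pseudo-Labeling

Let $\mathcal H$ be a class of voters $g:\mathcal X\to\{-1,+1\}$ of VC dimension $d<\infty$, and let $h^*\in\mathcal H$ give the true labels. To avoid questions of measurability, we take $\mathcal X$ and $\mathcal H$ countable. A sequence of distributions $D_0,\dots,D_T$ on $\mathcal X$ is *admissible* if

$$e^{-1/T}D_t\le D_{t+1}\le e^{1/T}D_t\qquad(0\le t<T).\tag{1}$$

Constant sequences are admissible. The batches $S_t=(x_{t,i})_{i\le n}\sim D_t^n$ are independent, and $Y_0$ holds the true labels of $S_0$. A *self-learning algorithm* computes

$$Y_t=\mathcal A_t(\omega;S_{t-1},Y_{t-1},S_t)\in\{-1,+1\}^n,\qquad t=1,\dots,T,$$

where $\omega$ is a random seed independent of the data. The maps $\mathcal A_t$ may depend on $\mathcal H$, $n$ and $T$. The transductive risk of round $t$ is

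$$R_t=\mathbb E\,\frac1n\sum_{i=1}^n[\![Y_{t,i}\ne h^*(x_{t,i})]\!].$$

Let $n_{\mathcal H}(T,\epsilon)$ be the least $n$ for which some algorithm has $\max_tR_t\le\epsilon$ for every target and every admissible sequence.

A *ladder* of length $m$ consists of points $x_1,\dots,x_m$ and voters $g_1,\dots,g_m$ with $g_i(x_j)=+1$ exactly when $j\le i$. A class has infinite Littlestone dimension if and only if it has arbitrarily long ladders (Shelah and Hodges, see [1]). Halfspaces and votes of decision stumps, with rational inputs and parameters, are examples.

### 2.1 Main Result

**Theorem 1** *For all $d$ and all $\epsilon,\alpha>0$ there is a $T_0$ with the following property. For every class of VC dimension $d$, every $T\ge T_0$ and every $n\ge T^{1/3+\alpha}$, some self-learning algorithm has $\max_tR_t\le\epsilon$ for all targets and all admissible sequences.*

The exponent cannot be improved.

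**Theorem 2** *If $\mathcal H$ has infinite Littlestone dimension and $T\ge10^5n^3$, then every self-learning algorithm has $R_T>1/10$ for some target and some admissible sequence. This remains true if each round may also pass on a message from a finite set depending on $n$ and $T$.*

Theorem 2 thus covers soft labels of any fixed finite precision. The other classes are easy.

**Proposition 3** *If $\mathcal H$ has finite Littlestone dimension, then $n_{\mathcal H}(T,\epsilon)=O(\log T)$ for each fixed $\epsilon>0$.*

Hence, for every VC class and every fixed $0<\epsilon\le1/10$,

$$n_{\mathcal H}(T,\epsilon)=\begin{cases}O(\log T)&\text{if the Littlestone dimension is finite,}\\ T^{1/3+o(1)}&\text{otherwise.}\end{cases}$$

Theorem 1 includes the i.i.d. case. Theorem 2 needs the drift allowed by (1), since under a fixed distribution a threshold can be remembered through its quantile.

### 2.2 Proofs

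Write $\rho_t(g,g')=D_t(g\ne g')$. A finite sample divides $\mathcal H$ into *cells* of voters that agree on it. The *representative* of a cell is its first member in a fixed enumeration of $\mathcal H$. We use three standard facts.

* **(F1)** Any $m$ points define at most $(m+1)^d$ cells. Any $m$ voters divide $\mathcal X$ into at most $(m+1)^{2^{d+1}}$ classes (Sauer's lemma and [4]).
* **(F2)** Let $\hat\rho$ be the empirical version of $\rho_t$ on $m$ i.i.d. points. With probability at least $1-e^{-x}$, all pairs of voters satisfy $|\hat\rho-\rho_t|\le\sqrt{\gamma\rho_t}+\gamma$, where $\gamma=O((d\ln(2m)+x+1)/m)$ [5, section 5.1].
* **(F3)** A martingale in a Hilbert space, started at $0$ and with $m$ increments of norm at most $B$, ends with norm above $xB\sqrt m$ with probability at most $2e^{-x^2/2}$ [12].

Fix an integer $J\ge5$ with $3/J<\alpha$, and put

$$L=\lceil T^{1/(3J)}\rceil,\quad \ell=\ln L,\quad \eta=L^{-J},\quad \sigma=L^{-J-4},\quad \tau=\lceil\ell^2/\eta\rceil,\quad M=L^4,\quad N=L^{J+7}.$$

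Until the end of the proof of Lemma 5, $T$ is large, so that $n\ge L^{J+9}$, and the constants $c,C$ depend only on $d,\epsilon,J$. An event is *typical* if it has probability at least $1-Ce^{-c\ell^2}$. An intersection of polynomially many (in $L$) such events is typical.

A *score of size $s$* is a function on $\mathcal H$ of the form

$$f(g)=\sum_{i=1}^s\beta_i\,g(x_i),\qquad x_i\in\mathcal X,\quad|\beta_i|\le1.$$

Its points need not belong to any batch. In each batch $S_t$ we reserve a block $Z_t$ of $N$ points and a disjoint block $U_t$ of $M$ points, except that $U_0$ has $M\tau$ points. The following lemma maintains a discounted sum of scores after their points have been discarded.

**Lemma 4** *Suppose that round $t$ is given a score $u_{t-1}$ supported on $U_{t-1}$. There is a procedure that computes in round $t$ a function $b_t:\mathcal H\to\mathbb R$, starting from $b_0=0$, with the following properties.*

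1. *It consults the new batch only through $Z_t$. It passes on at most $CM\tau\ell$ bits, and these bits together with $Z_t$ determine $b_t$.*
2. *On a typical event, as long as all weights of $u_0,\dots,u_{t-1}$ are at most $4L\eta/M$ in absolute value,*

$$\|b_t-(1-\eta)b_{t-1}-u_{t-1}\|_\infty\le\eta/L.\tag{2}$$

**Proof** Let $\hat\rho_t$ be the empirical disagreement on $Z_t$, and define the seminorm

$$\operatorname{Lip}_t f=\sup_{g,g'}\frac{|f(g)-f(g')|}{\hat\rho_t(g,g')+\sigma}.$$

Since $N\sigma=L^3$, (F2) shows that typically $|\hat\rho_t-\rho_t|\le(\rho_t+\sigma)/(4L)$ for all $t$. With (1) and $\tau/T=o(1/L)$, this gives

$$\operatorname{Lip}_t\le(1+1/L)\operatorname{Lip}_s\qquad(|t-s|\le3\tau).\tag{3}$$

The exact continuation of a function $f$ from time $s$ to time $t$ is

$$\Phi_{s,t}f=(1-\eta)^{t-s}f+\sum_{s\le i<t}(1-\eta)^{t-1-i}u_i.$$

For $t-s\le3\tau$, the blocks $U_s,\dots,U_{t-1}$ contain at most $4M\tau$ points. Their joint law has density at most $e^{12M\tau^2/T}\le2$ with respect to i.i.d. sampling from $D_t$. By (F2) and $M\tau\sigma\ge\ell^2$, typically any two voters disagree on at most $CM\tau(\hat\rho_t+\sigma)$ of these points. The assumption on the weights then yields

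$$\operatorname{Lip}_t(\Phi_{s,t}0)\le CL\eta\tau\le L\ell^3.\tag{4}$$

*Grades.* Fix a starting time $t_0$ and consider times in $[t_0,t_0+3\tau]$. Set $\Lambda_0=0$ and $\Lambda_{i+1}=(1+1/L)\Lambda_i+L\ell^3$. A score has *grade $i$ at time $t$* if its size is at most $|U_{t_0}|+\dots+|U_{t-1}|$ and $\operatorname{Lip}_tf\le\Lambda_i$. By (3) and (4),

$$f\text{ has grade }i\text{ at time }s\ \Longrightarrow\ \Phi_{s,t}f\text{ has grade }i+1\text{ at time }t.\tag{5}$$

The grade rises by only one, however long the interval within this window. We will use only grades $i\le2L(J+1)+2$, for which $\Lambda_i\le CL^2\ell^3$.

*Encoding.* Group the scores of grade $i$ at time $t$ according to two data: the values that the representatives of the cells of $Z_t$ take at each of their points, and their weights rounded to precision $\sigma/(4M\tau)$. By (F1), there are at most $2^{CM\tau\ell}$ groups. Two scores in one group differ by at most $\sigma$ on representatives, and each varies by at most $\Lambda_i\sigma$ on a cell. So they differ everywhere by at most

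$$v_0=CL^2\ell^3\sigma.$$

Select one member of each group, by a rule depending only on $Z_t$, $i$, $t$ and $t_0$. To *encode* a score is to replace it by the selected member of its group. This preserves its grade, and the next round can recover the result from its index and $Z_t$.

*Relays.* A relay of depth $j$ starts at a time $s$ from a graded score $f_s$. It runs for $2L^j$ rounds, or until time $t_0+3\tau$, and produces functions satisfying

$$\|f_t-(1-\eta)f_{t-1}-u_{t-1}\|_\infty\le v_j:=4^jv_0.\tag{6}$$

In particular, $\|f_t-\Phi_{s,t}f_s\|_\infty\le(t-s)v_j$.

At depth $0$, let $f_t$ be the encoding of $\Phi_{t-1,t}f_{t-1}$.

At depth $j\ge1$, suppose that $f_s$ has grade $i$. Launch relays $F^0,\dots,F^{2L-1}$ of depth $j-1$ at the times $s_k=s+kL^{j-1}$. Start $F^0$ from $f_s$. For $k\ge1$, start $F^k$ from any score of grade $i+k$ at time $s_k$ that lies within $L^{j-1}v_{j-1}$ of the current value of $F^{k-1}$. Such a score exists: by (5), the exact continuation of the starting score of $F^{k-1}$ is one. The search for it does not require remembering that starting score. It takes place at the beginning of round $s_k+1$, while $Z_{s_k}$ is still available.

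On $[s_0,s_1]$, output $F^0$. On $[s_k,s_{k+1}]$, output $(1-\theta_t)F^{k-1}_t+\theta_tF^k_t$ with $\theta_t=(t-s_k)/L^{j-1}$. On this interval the two relays differ by at most $3L^{j-1}v_{j-1}$, so the change of $\theta_t$ adds at most $3v_{j-1}$ to the error of each step. This proves (6). By induction, the relay uses grades at most $i+2Lj+2$ and stores at most $2^j$ encoded scores.

*Definition of $b_t$.* At each time $t_0=k\tau$, start a relay $B^k$ of depth $J+1$ from the zero score, and run it for $3\tau\le2L^{J+1}$ rounds. Let $b_t=B^0_t$ on $[0,2\tau]$. For $k\ge1$, interpolate linearly from $B^{k-1}$ to $B^k$ on $[(k+1)\tau,(k+2)\tau]$. There the two relays differ by at most $5\tau v_{J+1}+5L(1-\eta)^\tau$. The left side of (2) is therefore at most $7v_{J+1}\le C\ell^3\eta/L^2\le\eta/L$. At most $3\cdot2^{J+1}$ encoded scores are stored at any time.

If an instruction cannot be carried out, which happens only outside the stated conditions, it returns the zero score. $\square$

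**Proof of Theorem 1** Let $\epsilon'=\epsilon/13$. By (F2), there is a $z=z(d,\epsilon)$ such that, with probability at least $1/2$, all cells of $z$ points drawn from $D_t$ have $\rho_t$-diameter at most $\epsilon'$. A *test voter* is the representative of a uniformly chosen cell of $z$ fresh points. Its law $\pi_t$ satisfies

$$\pi_t\{g:\rho_t(g,h^*)\le\epsilon'\}\ge2^{-z-1},\qquad e^{-z/T}\pi_t\le\pi_{t+1}\le e^{z/T}\pi_t.\tag{7}$$

Write $\|\cdot\|_t$ for the norm of $L^2(\pi_t)$, and $\|\cdot\|=\|\cdot\|_0$. These norms are equivalent up to a constant. Choose $q$ with $(1-2^{-z-1})^q\le\epsilon'$.

The algorithm tracks the function

$$a^*(g)=\mathbb E_{x\sim D_0}h^*(x)g(x)=1-2\rho_0(g,h^*)$$

by $a_t=b_t+c_t$, where $b_t$ comes from Lemma 4 and $c_t$ is a correction supported on $S_t$. Initially $c_0=u_0$ is the empirical version of $a^*$ on the labeled block $U_0$. Figure 1 describes one round. Every fresh point or test voter in it uses a new part of $S_t$.

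---

**Input:** $S_{t-1}$, $Y_{t-1}$, $S_t$

1. Recover $b_{t-1},c_{t-1},u_{t-1}$. Compute $b_t$ by Lemma 4, and set $\Delta^0=a_{t-1}-b_t$.
2. For $j=1,\dots,L$, draw $N$ test voters $g_k$ and $N$ fresh points $x_i$. Set
$$V_j(x)=\frac1N\sum_k\Delta^{j-1}(g_k)\,g_k(x),\qquad \Delta^j(g)=\Delta^{j-1}(g)-\frac1N\sum_iV_j(x_i)\,g(x_i).$$
3. Set $c_t=\Delta^0-\Delta^L$ and $u_t(g)=\frac1M\sum_{x\in U_t}\sum_jV_j(x)g(x)$.
4. Draw $q$ test voters, and let $\hat g_t$ maximize $a_t$ among them.

**Output:** labels $Y_t$ whose first entries spell out the bits of Lemma 4 and the weights of $c_t$ and $u_t$. The other entries are the predictions of $\hat g_t$.

Figure 1: Round $t$ of the self-learning algorithm

---

Transmitted weights are clipped to $[-1,1]$ and rounded toward zero to $C\ell$ bits. On the event considered below, this changes $c_t$ and $u_t$ by at most $T^{-2}$. A round consults $O(LN)$ points and overwrites $O(LN\ell)$ labels. Both numbers are $o(n)$.

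*The recursion.* For a function $f$ on $\mathcal H$, define the vote $V_f(x)=\mathbb E_{g\sim\pi_t}f(g)g(x)$ and the operator

$$K_tf(g)=\mathbb E_{x\sim D_t}V_f(x)g(x).$$

It is self-adjoint on $L^2(\pi_t)$, and $\langle f,K_tf\rangle_t=\mathbb E_{D_t}V_f^2\le\|f\|_t^2$. Thus $0\le K_t\le I$. Put $P_t=(I-K_t)^L$.

Step 2 can be written as $\Delta^j=(I-K_t)\Delta^{j-1}-\chi_{t,j}$. Revealing first the test voters and then the points shows that $\chi_{t,j}$ is a sum of $2N$ martingale differences, each of norm at most $2\|\Delta^{j-1}\|_\infty/N$. Up to rounding,

$$a_t=a_{t-1}-P_t\Delta^0+\xi_t,\qquad \xi_t=\sum_{j=1}^L(I-K_t)^{L-j}\chi_{t,j}.\tag{8}$$

Let $E_t=I-\eta P_t$ and $W_{s,t}=E_tE_{t-1}\cdots E_{s+1}$, with $W_{t,t}=I$. These operators are deterministic. Lemma 5 below shows that

$$\|W_{s,t}\|\le C,\qquad\sum_{s=1}^t\|W_{s,t}\,\eta P_s\|\le C\ell^4.\tag{9}$$

*A typical event.* By (F3), typically $\|c_0-a^*\|\le\ell M^{-1/2}$ and, in every round and for every $j$,

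$$\begin{gathered}\|\chi_{t,j}\|_t\le\ell N^{-1/2}\|\Delta^{j-1}\|_\infty,\qquad \|V_j\|_\infty\le\|\Delta^{j-1}\|_t+\ell N^{-1/2}\|\Delta^{j-1}\|_\infty,\\ \|c_t-u_t\|\le\ell M^{-1/2}\textstyle\sum_j\|V_j\|_\infty.\end{gathered}\tag{10}$$

The last inequality refers to the scores before rounding. It holds because both are empirical versions of $g\mapsto\mathbb E_{D_t}\sum_jV_j(x)g(x)$.

Let $\b\xi_t$ be $\xi_t$ with the terms for which $\|\Delta^{j-1}\|_\infty>L^2\eta$ deleted. Then $\sum_{s\le t}W_{s,t}\bar\xi_s$ is a martingale sum of at most $2NLT$ increments, each of norm at most $CL^2\eta/N$. Since $T\le L^{3J}$, typically

$$\Big\|\sum_{s\le t}W_{s,t}\bar\xi_s\Big\|\le\ell L^2\eta\sqrt{LT/N}\le\ell/L\qquad(t\le T).\tag{11}$$

This estimate is the source of the cube root. We now work on the intersection of these events with that of Lemma 4.

*Induction.* We prove for $t\ge1$ that

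$$\|a_t-a^*\|\le L^{-1/5},\qquad\|V_j\|_\infty\le4\eta\ \text{ for all $j$ in round }t.\tag{12}$$

The first inequality also holds for $t=0$. Assume (12) before round $t$. The weight condition of Lemma 4 is then satisfied, and (2) gives $\|b_{t-1}\|_\infty\le6L$. Also,

$$\Delta^0=\eta b_{t-1}+(c_{t-1}-u_{t-1})-e_t,\qquad\|e_t\|_\infty\le\eta/L.$$

For $t\ge2$, both $c_{t-1}$ and $u_{t-1}$ are bounded by $4L\eta$, and (10) gives $\|c_{t-1}-u_{t-1}\|\le C\ell\eta/L$. Therefore

$$\|\Delta^0\|_\infty\le15L\eta,\qquad\|\Delta^0\|_t\le3\eta,\qquad\|\Delta^0-\eta a_{t-1}\|\le\eta L^{-1/2}.\tag{13}$$

For $t=1$ we have $\Delta^0=-e_1$, so (13) holds with its last bound replaced by $2\eta$.

Note that $\ell L^2N^{-1/2}\le1/L$. An induction on $j$, using (10) and $\|I-K_t\|_t\le1$, now gives

$$\|V_j\|_\infty\le4\eta,\qquad\|\Delta^j\|_t\le(3+j/L)\eta,\qquad\|\Delta^j\|_\infty\le(15L+4j)\eta\le L^2\eta.$$

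This proves the second part of (12) and shows that $\bar\xi_t=\xi_t$.

Next, let $f$ be the spectral projection of $a^*$ onto the part of the spectrum of $K_t$ in $[0,L^{-1/2}]$. Since $D_0\le eD_t$,

$$\|f\|_t^2=\langle a^*,f\rangle_t=\mathbb E_{D_0}h^*V_f\le e\langle f,K_tf\rangle_t^{1/2}\le eL^{-1/4}\|f\|_t.$$

Hence $\|f\|\le CL^{-1/4}$, while $\|P_t(a^*-f)\|_t\le e^{-\sqrt L}$. Substituting these facts and (13) in (8), we obtain

$$a_t-a^*=E_t(a_{t-1}-a^*)+\eta P_ty_t+\bar\xi_t+r_t,\qquad\|y_t\|\le CL^{-1/4}.$$

The remainders $r_t$ collect the exception at $t=1$, the rounding, and the terms $\eta P_t(a^*-f)$. Their norms sum to at most $C\eta$. Unrolling the recursion and applying (9) and (11) gives

$$\|a_t-a^*\|\le C\big(\ell L^{-2}+\ell^4L^{-1/4}+\ell/L+\eta\big)\le L^{-1/5},$$

which completes the induction.

*The risk.* By (7), (12) and Markov's inequality, the following holds with probability at least $1-\epsilon'-o(1)$. One of the voters drawn in step 4 is within $\epsilon'$ of $h^*$ for $\rho_t$, and all of them satisfy $|a_t-a^*|\le\epsilon'$. In that case $\rho_0(\hat g_t,h^*)\le(e+1)\epsilon'$, and so $\rho_t(\hat g_t,h^*)\le11\epsilon'$. The points that were not consulted are independent of $\hat g_t$. Thus $R_t\le12\epsilon'+o(1)\le\epsilon$, uniformly in $t$. $\square$

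It remains to show that the drift does not destabilize the recursion. We use the method of frozen coefficients, familiar from evolution equations [10].

**Lemma 5 (equation (9))** *For $s\le t\le T$, we have $\|W_{s,t}\|\le C$ and $\sum_{s=1}^t\|W_{s,t}\,\eta P_s\|\le C\ell^4$.*

**Proof** Each $E_t$ is a contraction for $\|\cdot\|_t$, and consecutive norms differ by a factor at most $e^{z/T}$. This gives the first bound. For the second, we first show that

$$\|E_{t+1}^m-E_t^m\|\le\Gamma/T\quad(0\le m\le T),\qquad\Gamma=C\ell^3.\tag{14}$$

Write $E_t^m=\varphi(K_t)$ with $\varphi(\zeta)=(1-\eta(1-\zeta)^L)^m$. Consider the sector $|\zeta|\le3/2$, $|\arg\zeta|\le\vartheta$, where $\vartheta=1/(16\ln T)$. In it, $|1-\zeta|^2\le1-|\zeta|/4$.

If $L|\zeta|\ge8\ln T$, then $|1-\zeta|^L\le1/T$ and $|\varphi(\zeta)|\le e$. Otherwise $(1-\zeta)^L$ has modulus at most $1$ and argument in $[-1,1]$, so $|\varphi(\zeta)|\le1$. The same estimates give $|\varphi'|\le eTL$. Throughout the sector, therefore,

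$$|\varphi(\zeta)-\varphi(0)|\le C\min(1,TL|\zeta|).\tag{15}$$

Let $\zeta\ne0$ lie on the boundary of the sector. For $\lambda\in[0,1]$ we have $|\zeta-\lambda|\ge c\vartheta(|\zeta|+\lambda)$. Hence every self-adjoint $K$ with $0\le K\le I$ satisfies

$$\|K^\beta(\zeta-K)^{-1}\|\le C|\zeta|^{\beta-1}/\vartheta\qquad(0\le\beta\le1).$$

Let $K'$ be the operator built from $\pi_t$ and $D_{t+1}$. By (1) and the Cauchy–Schwarz inequality,

$$|\langle f',(K'-K_t)f\rangle_t|=\Big|\int V_{f'}V_f\,d(D_{t+1}-D_t)\Big|\le\frac CT\|K'^{1/2}f'\|_t\,\|K_t^{1/2}f\|_t.$$

Also $K_{t+1}-K'=K'\mu$, where $\mu$ is multiplication by $\pi_{t+1}/\pi_t-1$ and has norm at most $C/T$. The resolvent identity, applied to these two differences, gives

$$\|(\zeta-K_{t+1})^{-1}-(\zeta-K_t)^{-1}\|\le\frac C{T\vartheta^2|\zeta|}.$$

Apply Cauchy's formula to $\varphi-\varphi(0)$ along the boundary of the sector. By (15) the integral converges at the vertex, and $\oint|\varphi(\zeta)-\varphi(0)|\,|d\zeta|/|\zeta|\le C\ell$. This proves (14).

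Now use the telescoping identity

$$W_{s,t}=E_s^{t-s}+\sum_{i=s+1}^t\big(E_i^{t-i+1}-E_{i-1}^{t-i+1}\big)W_{s,i-1}.$$

The spectral theorem gives $\|E_s^{t-s}\eta P_s\|\le C/(t-s+1)$. For fixed $t_0$, the sums $\Sigma_t=\sum_{t_0<s\le t}\|W_{s,t}\,\eta P_s\|$ thus satisfy

$$\Sigma_t\le C\ell+\frac\Gamma T\sum_{t_0<i<t}\Sigma_i.$$

It follows that $\Sigma_t\le2C\ell$ whenever $t-t_0\le T/(2\Gamma)$. Divide $[1,t]$ into $O(\Gamma)$ such intervals, and use the first bound to propagate each contribution to time $t$. The total is at most $C\Gamma\ell$. $\square$

**Proof of Theorem 2** Regard any extra message as part of $Y_t$.

*Reduction to comparisons.* For a set $A$ of $2n$ ladder points, let $\Xi_A$ be the table of values $\mathcal A_t(\omega;S,y,S')$, over all $t$, all $y$, and all arrangements of $A$ as $(S,S')$. Arrangements are indexed by ranks in $A$, so $\Xi_A$ is a random element of a fixed finite set.

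By Ramsey's theorem, for each $m$ there is a ladder of length $m$ such that, for each $v\le m$, the subarrays of $\Xi$ on its $v$-subsets have laws within $1/m$ of each other in total variation. Along a subsequence, these laws converge for every $v$. The limits define an array indexed by the $2n$-subsets of $\mathbb N$ whose law is invariant under increasing injections.

Kallenberg's theorem [9, Theorem 7.15] states that such an array has the law of $\big(\phi((\kappa_B)_{B\subseteq A})\big)_A$. Here $\phi$ is measurable, the $\kappa_B$ are independent uniform variables, and the subsets of $A$ are listed by their ranks in $A$.

Consider now batches of real points with continuous laws, where the true label is $+1$ exactly on the negative half-line. Map $\mathbb R$ monotonically onto our ladders through finer and finer partitions having $0$ as an endpoint. The target is then realized in $\mathcal H$, and (1) is preserved. With probability tending to one, the $(T+1)n$ points have distinct images.

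The risk therefore converges to that of a limit algorithm in which $Y_t$ depends only on $Y_{t-1}$, on the relative order of the points of $S_{t-1}$ and $S_t$, and on a seed $\kappa$ independent of the points. The seed is obtained by attaching the $\kappa_B$ to sets of indices $(t,i)$. It suffices to show that this limit algorithm has risk above $1/10$.

*Two scenarios.* We argue slightly more generally. Suppose that $\kappa$, $Y_t$ and the internal order of $S_t$ select at most $k$ *marked* points of $S_t$, and that the new batch is compared with these points only. Assume that $T\ge10^5kn^2$. The theorem is the case $k=n$.

Let $p(x)=e^{-x}/(1+e^{-x})^2$ and $V=-\ln p$. Then $p\le1/4$, $|V'|\le1$ and $V''\le1/2$. In scenario 0, every $D_t$ has density $p$. In scenario 1, $D_t$ has density $p(\cdot+t/T)$. Both sequences are admissible. The true label at time $T$ is $+1$ with probability $1/2$ in the first and more than $0.73$ in the second. We show that the two laws of $Y_T$ are within $0.03$ in total variation. The two risks then sum to more than $0.2$.

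*Coupling.* Run scenario 0, and set $w=1/(8n)$. Define

$$\gamma_t(x)=\max_{x'\text{ marked in }S_t}\big(1-|x-x'|/w\big)_+,\qquad\psi_0=0,\qquad\psi_{t+1}=(\psi_t+1/T)\gamma_t,$$

with $\gamma_t=0$ if no point is marked. Move each point $x$ of $S_t$ to $x+\psi_t(x)-t/T$. The maps for times $t$ and $t+1$ agree at the marked points of $S_t$. Consequently, if every $\psi_t$ is $\frac12$-Lipschitz, the motion preserves all comparisons made by the algorithm, and hence $Y_T$.

Let $G_t(x)$ be the largest $j\ge0$ for which $\gamma_t(x),\dots,\gamma_{t-j+1}(x)$ are all positive. Expanding the recursion gives

$$|\psi_{t+1}|\le G_t/T,\qquad|\psi_{t+1}'|\le G_t^2/(wT)\quad\text{a.e.}$$

If $G_t(x)\ge j\ge1$, then $x$ is within $w$ of a marked point $x'$ of $S_{t-j+1}$, and each of the next $j-1$ batches has a point within $2w$ of $x'$. Each batch does so independently, with probability at most $nw=1/8$. The expected number of such points $x'$ is thus at most $k8^{1-j}$. As $\sum_jj^48^{1-j}<5$,

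$$\mathbb E\sup_xG_t(x)^4\le5k,\qquad\mathbb E\int G_t(x)^4\,dx\le10wk.$$

By Markov's inequality, some $\psi_t$ fails to be $\frac12$-Lipschitz with probability at most $1280kn^2/T\le0.0128$. From the first such time on, replace $\psi_t$ by zero.

For a compactly supported $\frac12$-Lipschitz function $\psi$, the relative entropy with respect to $p$ of the image of $p$ under $x\mapsto x+\psi(x)$ is

$$\int\big[V(x+\psi)-V(x)-\ln(1+\psi')\big]p\,dx\le\int\big(\psi^2/4+\psi'^2\big)p\,dx.$$

The first-order terms cancel by integration by parts. Each $\psi_t$ is determined by $\kappa$ and the earlier batches, which can be recovered from their moved versions. By the chain rule, the relative entropy of the seed and moved batches with respect to scenario 1 is at most

$$Tn\cdot\frac14\cdot\frac2{(wT)^2}\cdot10wk=\frac{40kn^2}T\le4\cdot10^{-4}.$$

Pinsker's inequality bounds the corresponding total variation by $0.0142$. Adding $0.0128$ gives less than $0.03$. $\square$

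**Proof of Proposition 3** Say that a subset of $\mathcal X$ has rank at least $0$ if it is nonempty, and at least $r+1$ if some voter splits it into two sets of rank at least $r$. The rank $r^*$ of $\mathcal X$ is the Littlestone dimension of the dual class. It is finite, because the ladder criterion is symmetric in points and voters.

Let $g_0,\dots,g_T\in\mathcal H$ satisfy $\rho_0(g_{t-1},g_t)\le\delta$. We claim that a set $A$ has rank at least $r$ if $D_0(A)>(2^r-1)\delta$ and two of these voters are constant on $A$ with opposite signs. This is clear for $r=0$. For $r\ge1$, follow the sequence from the negative voter toward the positive one, and stop when the positive part of $A$ first has mass above $(2^{r-1}-1)\delta$. That mass is at most $2^{r-1}\delta$. Both parts of $A$ then satisfy the hypothesis for $r-1$, which proves the claim. It follows that $\rho_0(g_0,g_t)\le2^{r^*+2}\delta$ for every $t$.

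Take $g_0=h^*$, and let round $t$ label $S_t$ with any $g_t\in\mathcal H$ consistent with $(S_{t-1},Y_{t-1})$. Put $\delta=\epsilon\,2^{-r^*-3}/e$. By (F2), batches of size $O(\log T)$ make all steps at most $\delta$ with probability at least $1-\epsilon/2$. Then $R_t\le\epsilon$. $\square$

## 3 Relationship with standard self-learning algorithms

Call an algorithm *classifier-based* if each round chooses a classifier from a fixed class $\mathcal G$, using only $(\omega,S_{t-1},Y_{t-1})$, and applies it to $S_t$. For example, $\mathcal G$ may consist of the votes of a fixed number of decision stumps. Such algorithms cannot reach the rate of Theorem 1.

**Proposition 6** *Let $\mathcal H$ have infinite Littlestone dimension, and let $\mathcal G$ have VC dimension $d'\ge1$. If $T\ge2\cdot10^5d'n^2$, every classifier-based algorithm has $R_T>1/10$ for some target and some admissible sequence.*

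**Proof** By Ramsey's theorem, there are arbitrarily long ladders on which $\mathcal G$ omits the same sign pattern on every increasing $(d'+1)$-tuple. An alternating sequence of length $2d'+2$ contains all such patterns. So each member of $\mathcal G$ changes sign at most $2d'$ times along these ladders.

Repeat the reduction of Theorem 2, with tables on $(n+1)$-subsets that record the label of one new point. Fix $t$, an old batch and its labels, and condition on the variables $\kappa_B$ attached to subsets of that batch. The labels of further points in one gap between old points are then i.i.d. As the number of sign changes is bounded, they are almost surely constant on each gap. Mark the at most $2d'$ old points at which this constant changes, and apply the coupling with $k=2d'$. $\square$

Theorem 1 also supplies estimates of the Gibbs risks that the bounds of [3] take as input. The Gibbs classifier $G_Q$ predicts with a voter drawn from $Q$, so its risk under $D_0$ is $R(G_Q)=\frac12(1-\mathbb E_Qa^*)$. On the typical event, (12) gives, simultaneously for all rounds and all $Q\ll\pi_0$,

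$$\Big|R(G_Q)-\tfrac12\big(1-\mathbb E_Qa_t\big)\Big|\le\tfrac12L^{-1/5}\,\|dQ/d\pi_0\|.$$

The algorithm of [3] retains its labeled set, so our lower bounds concern only versions of it that discard old data.

## 4 Conclusions

We have identified the optimal exponent of the batch size for repeated transductive pseudo-labeling, for every VC class. Logarithmic batches suffice for online learnable classes. For all other classes the optimal size is $T^{1/3+o(1)}$, which is polynomially less than classifier-based algorithms need.

The upper bound is information-theoretic. Its searches are not efficient, its constants are large in $d$ and $1/\epsilon$, and it uses a vanishing fraction of the pseudo-labels as a code. We have not determined the best dependence on $d$ and $\epsilon$. We also leave open whether the cube root is attainable for every VC class when each round must fix its classifier, of unrestricted capacity, before seeing the next batch.
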